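\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rf}{\mathcal{R}}

\begin{document}
\title{\textbf{Universal Tracking Laws for Driftless Systems\\ with Rate-Bounded References}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when one continuous, memoryless, time-varying feedback can track every reference of a bracket-generating driftless system, including references that stop, reverse or remain at rest. By a theorem of Liz\'arraga, this fails for the standard nonholonomic models if the reference inputs are unrestricted. We consider small initial errors and references that stay in a given compact set, with a known bound on finitely many input derivatives. If the set contains no Goh arc, which is the generic case for three or more inputs, a time-periodic law removes the error exactly within any prescribed time and with an arbitrarily small input margin. Conversely, a smooth rigid arc in the interior of the set excludes a finite settling time. For two-input systems that are locally in chained form, we obtain prescribed-time tracking for three states. In every higher dimension we obtain uniform asymptotic tracking, provided the set contains no entire characteristic curve. On Carnot groups, with unbounded references admitted, a universal law exists if and only if the group is pliable.
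\end{abstract}

\section{Introduction}
A tracking controller for a driftless system
\begin{equation}\label{eq:sys}
\dot x=g_a(x)u^a
\end{equation}
with $n$ states and $m<n$ inputs should work for whichever trajectory $(x_d,u_d)$ a planner supplies. For flat systems \cite{FLMR}, exact linearization gives laws that use only the current state and finitely many derivatives of the reference \cite{GKS}. Buchinger, Hartl, Ecker and Sch\"oberl \cite{BHES} derived a law of this kind from the maximum principle for $x$-flat systems with $n=3$ and $m=2$, and they name the $n$-dimensional case as the next goal. Their law, like the linearizing ones, divides by the driving velocity $u^1$. It is therefore undefined when the vehicle stops, and the reference in their own example does stop. We ask whether this restriction can be removed by any continuous law
\begin{equation}\label{eq:law}
u=\alpha\big(t,x,x_d,u_d,\dot u_d,\dots,u_d^{(r)}\big).
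\end{equation}

Explicit time dependence is needed already for a reference at rest \cite{Brockett}. For that case, Coron proved that periodic feedback suffices \cite{Coron92,Coron95}; see \cite{GHZ} for a recent design with fast convergence. For moving references, the known designs rely on persistent excitation, or on an alternative between excitation and decay of $u_d$, see e.g.\ \cite{JN,DJP}. Passages through zero velocity and through transversal decoupling singularities are treated in \cite{TAA,Bor}.

The main general result is negative. Liz\'arraga \cite{Liz} showed, for a class of systems containing the unicycle and the chained form, that no continuous feedback of $(t,x,x_d,u_d)$ with a mild additional regularity stabilizes all trajectories. The transverse function approach of Morin and Samson \cite{MS} covers all references by settling for practical stability.

The references that defeat a feedback in \cite{Liz} are built from that feedback, and their input rates are not bounded in advance. A planner, however, does respect such a bound. We show that under a known bound the existence of a universal law is governed by the abnormal extremals of \eqref{eq:sys}. We know of no earlier result of this type, even for the unicycle. All our statements are local in the tracking error. The main contributions are
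\begin{itemize}
\item a periodic law \eqref{eq:law} with prescribed settling time for all rate-bounded references in a compact set without Goh arcs, and the converse that smooth rigid arcs in the interior of the set prevent this,
\item a universal law for two-input $x$-flat systems of any dimension, without the condition $u^1\neq0$, on compact sets that contain no entire characteristic curve,
\item a necessary and sufficient condition on Carnot groups, namely the pliability introduced by Juillet and Sigalotti \cite{JS} for the Whitney extension problem.
\end{itemize}

\section{Notation and Preliminaries}
Repeated input indices $a,b,c$ are summed unless a range is indicated. Smooth means $C^\infty$.

\subsection{Differential Geometry}
The state manifold $\M$ is connected and $2\le m<n$. The fields $g_a$ are smooth, pointwise linearly independent and bracket generating. They span the distribution $\D$, and $g_u=u^ag_a$. The distance $d$ is the infimum of $\int|u|\,dt$ over the trajectories joining two points. It induces the topology of $\M$, and its open balls are written $B(c,\rho)$.

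Along a trajectory with input $u(t)$, put $\A Y=\partial_tY+[g_{u(t)},Y]$ and
\begin{equation}\label{eq:E}
\E_i=\operatorname{span}\{g_a,\ \A^j[g_a,g_b]:\ 0\le j\le i\}\subset T_{x(t)}\M .
\end{equation}
This space depends only on $x,u,\dots,u^{(i-1)}$, and $\A g_a\in\E_0$. A change of the frame of $\D$ alters $\A$ along the trajectory by a $\D$-valued term. Hence it leaves the spaces $\E_i$ unchanged.

We use three published results. The first is from \cite{Coron92}. The other two are from \cite{NSW}, in the formulation of \cite[Sec.~7.1]{SS}, and concern a compact set $K\subset\M$.
\begin{itemize}
\item[(C)] A smooth bracket-generating driftless system on $\R^n$ has a smooth time-periodic feedback that vanishes at $0$ and makes $0$ globally asymptotically stable.
\item[(N1)] There is an $N$ such that, for all small $\ell$, an $\ell$-separated subset of $K$ has at most $N$ points within distance $8\ell$ of any one of its points.
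\item[(N2)] There is a $C\geq2$ such that, for $c\in K$ and small $\rho$, the open unit ball $\mathbb B\subset\R^n$ has a smooth embedding $\Psi$ with $\Psi(0)=c$, $\bar B(c,\rho)\subset\Psi(\frac12\mathbb B)$ and $\Psi(\mathbb B)\subset B(c,C\rho)$. Uniformly in $(c,\rho)$, the fields $\Psi^*(\rho g_a)$ are bounded in every $C^k$ and their brackets up to a fixed length span $\R^n$. With the same uniformity, $\Psi$ and $\Psi^{-1}$ are continuous at the centre for the distance $d/\rho$.
\end{itemize}

\subsection{Goh Arcs, Rigidity and Pliability}
An \emph{arc} is a trajectory on a compact interval with a continuous, nowhere vanishing input. It is a \emph{Goh arc} if a nonzero solution of the costate equation $\dot\lambda=-\lambda\,\partial_xg_u$ annihilates $\E_0$ at all times. It is \emph{rigid} if every sufficiently $C^1$-close trajectory with the same end points is a reparametrization of it \cite{BH}. The Goh condition is the classical necessary condition for rigidity \cite{AS}. For $m\geq3$, an open and dense set of distributions in the Whitney topology has no Goh arcs \cite{CJT}.

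Now let $\M=G$ be a Carnot group with dilations $\delta_\mu$, and let the $g_a$ be a left-invariant basis of its first layer. We use exponential coordinates, so the identity is $0$. A vector $v\in\R^m$ is \emph{pliable} if, for every $s>0$, the end points $x(1)$ of the trajectories with $x(0)=0$ and $\|u-v\|_\infty\le s$ form a neighborhood of $\exp g_v$ \cite{JS,JSS}. By dilation, this property is invariant under $v\mapsto\mu v$ for $\mu>0$. The group is \emph{pliable} if every $v$ is.\footnote{In \cite[Prop.~3.7]{JS} the inputs are continuous with $u(0)=v$. For a whole group the two versions agree, because the laws in Theorem~\ref{th:carnot}(iii) satisfy $\alpha=u_d$ at $t=0$ and thus supply such inputs.}

\subsection{Differential Flatness}
We call a two-input system \emph{$x$-flat} if, near every point, a state and static input transformation takes it to the chained form
\begin{equation}\label{eq:CF}
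\dot z^1=v^1,\quad \dot z^i=z^{i+1}v^1\ \ (2\le i<n),\quad \dot z^n=v^2,
\end{equation}
see \cite{LR}. The flat output is $(z^1,z^2)$, and the flat parametrization is singular at $v^1=0$. For $n\geq4$, the direction $v^1=0$ is the one for which $\E_1=\E_0$. It therefore defines an intrinsic line field, whose leaves are the \emph{characteristic curves}.

\section{Problem Statement}
Let $K\subset\M$ be compact, $L>0$ and $r\geq0$. Denote by $\Rf(K,L,r)$ the set of all trajectories $(x_d,u_d)$ on $\R$ that stay in $K$ and for which $u_d,\dots,u_d^{(r)}$ are bounded by $L$ and $L$-Lipschitz. The \emph{jet} of such a reference is
\[
\pi=(x_d,u_d,\dots,u_d^{(r)})\in J=\M\times\R^{m(r+1)} .
\]
A \emph{reference family of order $r$} is a subset $\Rf\subset\Rf(K,L,r)$ that is invariant under time shifts and closed under locally uniform convergence of $\pi$. It is compact by the Arzel\`a--Ascoli theorem. We write $\Delta(t)=d(x(t),x_d(t))$ for the error and call $w=u-u_d$ the \emph{correction}.

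\begin{definition}
A continuous map $\alpha(t,x,\pi)$ is a \emph{universal tracking law} for $\Rf$ if the following holds uniformly over $\Rf$, over all initial times $t_0$ and over all closed-loop solutions.
\begin{itemize}
\item[(U1)] $\alpha-u_d\to0$ as $d(x,x_d)\to0$, uniformly in $t$.
\item[(U2)] $\sup_{t\geq t_0}\Delta(t)\to0$ as $\Delta(t_0)\to0$.
\item[(U3)] For some $\Delta_0>0$, $\Delta(t_0)\le\Delta_0$ implies $\Delta(t_0+t)\to0$ as $t\to\infty$.
\end{itemize}
The law has \emph{settling time} $T$ if, in (U3), $\Delta(t_0+t)=0$ for all $t\geq T$.
\end{definition}

Condition (U1) rules out laws that keep oscillating with a fixed amplitude as the error vanishes. The law uses the reference state because, at rest, the derivatives of a flat output do not determine it.

A jet is called \emph{good} if
\begin{equation}\label{eq:good}
u_d=0\qquad\text{or}\qquad \E_{r+1}=T_{x_d}\M .
\end{equation}
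At a jet of the first kind the linearization is not controllable. At a jet of the second kind it need not be controllable either, because \eqref{eq:E} includes the brackets $[g_a,g_b]$.

\section{Main results}
\begin{theorem}\label{th:main}
Let $\Rf$ be a reference family and let $s>0$.
\begin{itemize}
\item[(a)] Suppose that, along every reference, the instants with a good jet are dense. Then for every $T>0$ there is a $T$-periodic universal tracking law with settling time $2T$.
\item[(b)] Suppose that, for every reference, the closure of $\pi(\R)$ contains a good jet. Then there is a universal tracking law, which is a uniform limit of time-periodic maps.
\end{itemize}
In both cases $\alpha$ is smooth where $x\neq x_d$, and $|\alpha-u_d|\le s$.
\end{theorem}

The proof runs several local feedbacks one after the other. No common Lyapunov function is needed, because each feedback acts only in an annulus of errors and can do no harm outside it.

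Write $a\prec_Pb$ if $a<b$ and, under zero correction, $\Delta(t)\le a$ implies $\Delta<b$ on $[t,t+P]$ for all references. By Gronwall's inequality, for given $b$ and $P$ this holds for all small $a$. Looking at the last instant with $\Delta=a$ before $b$ is reached gives the following principle.
\begin{itemize}
\item[(P)] Let $a\prec_Pb$. Suppose that, on an interval of length at most $P$, the correction vanishes whenever $a\le\Delta\le b$, and that $\Delta\le a$ initially. Then $\Delta<b$ on that interval.
\end{itemize}

\begin{definition}\label{def:corr}
An open set $O\subset J$ is \emph{$(s,\tau)$-correctable} if for every small $R>0$ there is an $\epsilon\in(0,R]$ with the following property. For every $\epsilon'>0$ there are $\eta\in(0,\epsilon']$ and a smooth correction $w(t,x,\pi)$ on $\R\times\M\times J$ such that
\begin{itemize}
\item $|w|\le s$, and $w=0$ unless $0<t<\tau$ and $\eta<d(x,x_d)<R$;
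\item $\Delta(0)\le\epsilon$ implies $\Delta(\tau)\le\epsilon'$ for every reference with $\pi([0,\tau])\subset O$.
\end{itemize}
The set is \emph{$s$-correctable} if this holds for every $\tau>0$.
\end{definition}

The essential point is that $O$ and $\epsilon$ do not depend on the accuracy $\epsilon'$.

\begin{lemma}\label{lem:local}
For every $s>0$, every good jet has an $s$-correctable neighborhood. On a Carnot group, every pliable $v$ has a neighborhood of inputs $u_d$ that is $s$-correctable by corrections depending only on $t$ and $x_d^{-1}x$.
\end{lemma}

The proof of Lemma~\ref{lem:local} is given in the appendix.

\begin{lemma}\label{lem:share}
Suppose that the jet of every reference lies in an $s$-correctable open set at some instant of $(0,T)$. Then $J$ is $(s,T)$-correctable.
\end{lemma}
\begin{proof}
For a compact interval $I$ and an open set $O$, the condition $\pi(I)\subset O$ is open in $\Rf$. By compactness, there are nondegenerate compact intervals $I_1,\dots,I_k\subset(0,T)$ and $s$-correctable sets $O_1,\dots,O_k$ such that each reference satisfies $\pi(I_i)\subset O_i$ for some $i$. After shrinking and renumbering, the intervals are disjoint and ordered in time. We apply Definition~\ref{def:corr} to $O_i$ on $I_i$.

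Put $R_k=R$. For $i=k,\dots,1$, let $\epsilon_i$ belong to $R_i$ and choose $R_{i-1}\prec_T\epsilon_i$. Set $\epsilon=R_0$. Given $\epsilon'$, put $\eta_{k+1}=\epsilon'$. For $i=k,\dots,1$, choose $\epsilon_i'\prec_T\min_{j>i}\eta_j$, and obtain $w_i$ and $\eta_i$. Let $w$ be the sum of the $w_i$, each shifted to its interval.

Let $\Delta(0)\le\epsilon$ and $\pi(I_i)\subset O_i$. Before $I_i$, the correction vanishes for $\Delta\geq R_{i-1}$. By (P), $\Delta\le\epsilon_i$ at the start of $I_i$, and so $\Delta\le\epsilon_i'$ at its end. Afterwards (P) keeps $\Delta$ below $\min_{j>i}\eta_j\le\epsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first fix a schedule, then choose the radii, and finally follow the error.

\emph{Schedule.} For $j\geq1$ let $s_j=2^{-j}s$. Level $j$ will act during the \emph{blocks} $[t_j,t_j+T_j]+P_j\mathbb Z$. In case (a), take
\[
T_j=2^{-j}T,\qquad t_j=(1-2^{1-j})T,\qquad P_j=T .
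\]
Blocks that accumulate at the end of a period are familiar from small-time stabilization \cite{CN}.

In case (b), Lemma~\ref{lem:local} shows that every reference visits the union of the $s_j$-correctable open sets. By compactness and shift invariance, there is a $T_j$ such that every reference does so during $(0,T_j)$. We may take the $T_j$ to be increasing powers of two. Put $P_j=2T_{j+1}$, with $t_j=0$ for even $j$ and $t_j=-T_j$ for odd $j$.

In both cases the $P_j$ are nondecreasing, and blocks of adjacent levels have disjoint interiors. Moreover, $J$ is $(s_j,T_j)$-correctable by Lemmas~\ref{lem:local} and~\ref{lem:share}.

\emph{Radii.} Let $\epsilon_0=\eta_0=\eta_{-1}$ be so small that the closed $\epsilon_0$-neighborhood of $K$ is compact. Choose the data of Definition~\ref{def:corr} for level $j$ such that
\begin{align*}
R_j&\prec_{P_j}b_j:=\min\{\epsilon_{j-1},\eta_{j-2},2^{-j}\},\\
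\epsilon_j'&\prec_{P_j}\min\{\epsilon_{j+1},\eta_{j-1}\}.
\end{align*}
This is possible in the order $R_1,R_2,\epsilon_1',R_3,\epsilon_2',\dots$, since $R_j$ determines $\epsilon_j$, and $\epsilon_j'$ then determines $w_j$ and $\eta_j$. All these radii decrease with $j$. Repeat $w_j$ on every block of level $j$ and set
\begin{equation}\label{eq:alpha}
\alpha=u_d+\sum_{j\geq1}w_j .
\end{equation}
The series converges uniformly and is locally finite where $x\neq x_d$. For $d(x,x_d)\le\eta_j$ we have $|\alpha-u_d|\le2^{-j}s$. This gives (U1) and the stated regularity.

\emph{Errors.} Call the start of a block of level $j$ a \emph{$j$-checkpoint} if $\Delta\le\epsilon_j$ there. The following four statements hold for every solution.

1) If $\Delta\le R_{j+2}$ at some instant of a block of level $j$, then $\Delta<b_{j+2}$ until the block ends. Indeed, level $j+1$ is silent, the higher levels vanish for $\Delta\geq R_{j+2}$, and the others vanish for $\Delta\le\eta_j$. So (P) applies.

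2) During the block that follows a $j$-checkpoint, $\Delta<b_j$, and at its end $\Delta\le\epsilon_j'$. The first claim follows from (P), since level $j-1$ is silent and all other levels vanish for $R_j\le\Delta\le b_j$. If $\Delta>R_{j+2}$ throughout the block, only $w_j$ acts, and the second claim is Definition~\ref{def:corr}. Otherwise it follows from 1), because $b_{j+2}\le\eta_j\le\epsilon_j'$.

3) From the end of this block until the next block of level $j$ or $j+1$ starts, $\Delta<\epsilon_{j+1}$. Indeed, these two levels are silent, and the others vanish for $\epsilon_j'\le\Delta\le\eta_{j-1}$. Hence that next start is again a checkpoint.

4) If $\Delta(t_0)\le R_{j+2}$, then $\Delta<b_{j+1}$ until the next start of a block of level $j$, which is therefore a $j$-checkpoint. To see this, note that if $t_0$ lies in a block of level $j$, then 1) gives $\Delta<b_{j+2}\le R_{j+1}$ up to its end. While level $j$ is silent, the correction vanishes for $R_{j+1}\le\Delta\le b_{j+1}$, and (P) applies.

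Thus $\Delta(t_0)\le R_{j+2}$ leads to a $j$-checkpoint within time $P_j$, with $\Delta<b_j$ meanwhile. Each $i$-checkpoint leads to an $(i+1)$-checkpoint within time $P_i+P_{i+1}$, with $\Delta<b_i$ meanwhile. In case (b) the checkpoints tend to infinity, and (U2) and (U3) follow with $\Delta_0=R_3$.

In case (a) the checkpoints converge to the end $t^*\le t_0+2T$ of a period, and $\Delta(t^*)=0$. Starting from $t^*$, the same argument applies for every $j$. So $\Delta=0$ on the next period, and by induction forever.
\end{proof}

The hypothesis of (a) has a geometric meaning, and it is close to necessary.

\begin{theorem}\label{th:goh}
If $K$ contains no Goh arc and $r\geq n-m-2$, then the conclusion of Theorem~\ref{th:main}(a) holds for $\Rf(K,L,r)$. Conversely, if for some $L$ and $r$ the family $\Rf(K,L,r)$ has a universal tracking law with a finite settling time, then the interior of $K$ contains no smooth rigid arc.
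\end{theorem}
\begin{proof}
Suppose a reference has no good jet on some interval. On a subinterval, the spaces $\E_0\subset\dots\subset\E_{r+1}\neq T\M$ have constant dimensions. If $\E_0=\D$, then $\E_0$ is invariant under $\A$. Otherwise these $r+2\geq n-m$ dimensions lie in $\{m+1,\dots,n-1\}$. Then $\E_i=\E_{i+1}$ for some $i\le r$, and $\E_i$ is invariant under $\A$. Since $\frac{d}{dt}\langle\lambda,Y\rangle=\langle\lambda,\A Y\rangle$, a costate that annihilates the invariant space at one instant does so throughout. We have found a Goh arc, which proves the first claim.

For the converse, let $T$ be the settling time, and take a smooth arc in the interior of $K$. Traversed slowly enough and extended to rest at both ends, it is the restriction to some $[0,T']$, $T'\geq T+1$, of a reference in the family.

Let $b(t)$ be continuous with $|b|\le\sigma$ and $b=0$ for $t\geq\tau$, and let $b(0)$ be linearly independent of $u_d(0)$. Apply $u=\alpha+b$ from $x_d(0)$. Then $\Delta=O(\tau)$ on $[0,\tau]$. For small $\tau$, the error afterwards stays small by (U2) and vanishes at $T'$. By (U1), the resulting trajectory is arbitrarily $C^1$-close to the arc when $\sigma$ and $\tau$ are small. It has the same end points but a different initial direction. So the arc is not rigid.
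\end{proof}

If $\E_1=T\M$ whenever $u\neq0$, every jet is good and $r=0$ suffices in any dimension. This covers all systems with $\D+[\D,\D]=T\M$. For flat systems we obtain the following.

\begin{corollary}\label{cor:flat}
Let \eqref{eq:sys} be a two-input $x$-flat system, and let $s>0$.
\begin{itemize}
\item[(i)] If $n=3$, then $\Rf(K,L,0)$ has a periodic universal tracking law with any prescribed settling time.
\item[(ii)] If $n\geq4$ and $K$ contains no entire characteristic curve, then $\Rf(K,L,n-4)$ has a universal tracking law. The condition holds for every compact set of the chained form \eqref{eq:CF} on $\R^n$.
\item[(iii)] If $n\geq4$ and $K$ has interior points, then no $\Rf(K,L,r)$ has a universal tracking law with a finite settling time.
\end{itemize}
The laws in (i) and (ii) can be chosen with $|\alpha-u_d|\le s$.
\end{corollary}
\begin{proof}
In \eqref{eq:CF} we have $[g_1,g_2]=-\partial_{z^{n-1}}$ and $\A\partial_{z^i}=-v^1\partial_{z^{i-1}}$ for $i\geq3$. For $n=3$ every jet is therefore good, which gives (i).

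For $n\geq4$ we get $\E_{n-3}=T\M$ whenever $v^1\neq0$. A reference that violates the hypothesis of Theorem~\ref{th:main}(b) thus has $v^1\equiv0$ and $\inf|u_d|>0$. It traverses an entire characteristic curve inside $K$. This gives (ii).

For (iii), shift $z^1$ so that a given short characteristic arc has $z^1=0$. Along any trajectory,
\[
\tfrac{d}{dt}\big(z^{n-2}-z^1z^{n-1}+\tfrac12(z^1)^2z^n\big)=\tfrac12(z^1)^2v^2 .
\]
On a $C^1$-close trajectory, $v^2$ has a fixed sign. Equal end points then force $z^1\equiv0$. So the arc is rigid, as is known from \cite{BH}, and Theorem~\ref{th:goh} applies.
\end{proof}

On Carnot groups the gap between Goh arcs and rigid arcs can be closed. Here we drop the set $K$ and write $\Rf(G,L,r)$.

\begin{theorem}\label{th:carnot}
For a Carnot group $G$ and $L>0$, the following are equivalent.
\begin{itemize}
\item[(i)] For some $r$, $\Rf(G,L,r)$ has a universal tracking law.
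\item[(ii)] $G$ is pliable.
\item[(iii)] For all $s,T>0$, $\Rf(G,L,0)$ has a $T$-periodic universal tracking law $\alpha(t,x_d^{-1}x,u_d)$ with settling time $2T$ and $|\alpha-u_d|\le s$.
\end{itemize}
\end{theorem}
\begin{proof}
The error $e=x_d^{-1}x$ satisfies
\begin{equation}\label{eq:err}
\dot e=g_{u_d+w}(e)-\tilde g_{u_d}(e),\qquad \Delta=d(0,e),
\end{equation}
where the $\tilde g_a$ are the right-invariant fields that agree with $g_a$ at $0$. This equation is invariant under $(t,e)\mapsto(\mu t,\delta_\mu e)$.

Assume (ii). Equation \eqref{eq:err} involves the reference only through $u_d$, and these inputs form a compact shift-invariant set. Hence the proofs of (P), Lemma~\ref{lem:share} and Theorem~\ref{th:main}(a) apply with $e$ in place of $(x,x_d)$ and $u_d$ in place of $\pi$. Together with the second part of Lemma~\ref{lem:local}, they give (iii). Clearly (iii) implies (i).

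Assume (i), and take $u_d\equiv v$ with $|v|\le L$. Given $s$, conditions (U1)--(U3) provide $\rho,\tau>0$ such that every $e\in\bar B(0,\rho)$ can be steered into $\bar B(0,\rho/2)$ in time $\tau$ with $|w|\le s$. By dilation and iteration, every $e\in\bar B(0,\mu\rho)$ can be steered exactly to $0$ in time $2\mu\tau$, with the same bound. For small $\mu$ this time is below $1$. By left invariance, $e^{-1}\exp g_v$ is then an end point at time $1$ for all $e$ near $0$. So $v$ is pliable.
\end{proof}

By \cite[Thm.~1.1]{JS}, universal tracking on $G$ is therefore equivalent to the $C^1$ Whitney extension property for horizontal curves. The pliable groups include all groups of step two and groups of arbitrarily large step \cite{JS}.

\section{Example}
The steerable axle of \cite{BHES} has $g_1=\sin x^3\,\partial_{x^1}+\cos x^3\,\partial_{x^2}$ and $g_2=\partial_{x^3}$, with input bounds $|u^a|\le10$. With $\omega=\pi/5$, the desired output used there is $y_d=(2\cos2\omega t,\sin\omega t)$. It lifts to the trajectory with $x_d^3=-\arctan(8\sin\omega t)$ and
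\[
u_d^1=\omega\cos\omega t\,\sqrt{1+64\sin^2\omega t},\qquad
u_d^2=\frac{-8\omega\cos\omega t}{1+64\sin^2\omega t}.
\]
Both inputs vanish at $t=5/2$, where the axle reverses, and $|u_d^a|<6$.

Take $s=4$, and take $K$ and $L$ so large that this reference belongs to $\Rf(K,L,0)$. Corollary~\ref{cor:flat}(i) gives one periodic law that tracks it exactly after any prescribed time and respects the input bounds. The same law does so for every other reference of the family with $|u_d^a|\le6$, however often it stops. The quadratic cost of \cite{BHES} in the output error and its derivative accrues only before the settling time. By (U1) and (U2), it tends to zero with the initial state error, uniformly in the reference and in the horizon.

For the kinematic car, $n=4$, and the characteristic curves consist of steering at standstill. A compact set with a limited steering angle contains no entire such curve. By Corollary~\ref{cor:flat}(ii), a law $\alpha(t,x,x_d,u_d)$ tracks all references in $\Rf(K,L,0)$ asymptotically. By (iii), no universal law does so with a finite settling time if $K$ has interior points.

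\section{Conclusion}
For references in a compact set with known bounds on their input derivatives, stops and reversals are no obstacle to continuous local tracking. Prescribed-time tracking is possible in the absence of Goh arcs and impossible in the presence of interior smooth rigid arcs. On Carnot groups, pliability is the exact condition. The laws are obtained by compactness arguments, and they are not claimed to be optimal. Explicit designs, estimates of the region of attraction, and an exact condition on general manifolds remain open.

\section*{APPENDIX}
We prove Lemma~\ref{lem:local}. Part A reduces it to a single contraction step. Parts B, C and D construct that step in the three cases.

\subsection{Reduction to One Step}
Let $\varrho(x,x_d)$ be a measure of the error that tends to zero exactly when $d$ does, uniformly for $\pi\in O$. Suppose that for all small $\rho=2^{-i}$ there is a correction $w_\rho$ on an interval $[0,\tau_\rho]$ with these properties:
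\begin{itemize}
\item $w_\rho$ is smooth apart from finitely many jumps in $t$, and it vanishes for $x=x_d$;
\item if $\pi([0,\tau_\rho])\subset O$ and $\varrho\le\rho$ at time $0$, then $|w_\rho|\le s$ and $\Delta\le R_\rho$ along the solution, and $\varrho\le\rho/2$ at time $\tau_\rho$;
\item $\sum_\rho\tau_\rho<\infty$, and $R_\rho\to0$ as $\rho\to0$.
\end{itemize}
We claim that $O$ is $2s$-correctable. This suffices, since $s$ is arbitrary.

Given $\tau$ and $R$, choose $\rho_1$ with $\sum_{\rho\le\rho_1}\tau_\rho<\tau$ and $R_\rho<R/2$ for $\rho\le\rho_1$. Choose $\epsilon\le R$ such that $\Delta\le\epsilon$ implies $\varrho\le\rho_1$. Given $\epsilon'$, concatenate $w_{\rho_1},w_{\rho_1/2},\dots$ and then apply zero correction. Finitely many steps give $\Delta(\tau)\le\epsilon'/2$.

Saturate the result smoothly between $s$ and $2s$, and cut it off between $d=R/2$ and $d=R$. This does not affect the solutions considered. Finally, multiply it by cutoffs that vanish near $t=0$, near $t=\tau$, near the jumps and near $x=x_d$. The correction is bounded, Lipschitz in $x$ and zero at $x=x_d$. So this last change is arbitrarily small in $L^1_tL^\infty_x$, uniformly over the references. By Gronwall's inequality, $\Delta(\tau)\le\epsilon'$ still holds.

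\subsection{Jets at Rest}
We take $\varrho=d$ and $O=\{|u_d|<\sigma\}$, with $\sigma$ to be chosen.

\emph{A fixed target.} Let $C$ be as in (N2). We claim that for every $\theta\in(0,1)$ there are $T_\theta>0$ and $\beta_\theta\in(0,\theta)$ with the following property. For $c\in K$ and small $\rho$, there is a smooth feedback $k(t,x)$ on $[0,T_\theta\rho]$, with $|k|\le1$, such that
\begin{itemize}
\item[(S)] solutions of $\dot x=g_k(x)$ that start in $\bar B(c,\rho)$ at time $0$, or in $\bar B(c,\beta_\theta\rho)$ at any time, stay in $B(c,C\rho)$ and end in $B(c,\theta\rho)$.
\end{itemize}
By (N2), the tuples $\Psi^*(\rho g_a)$ lie in a compact set of bracket-generating tuples on $\mathbb B\cong\R^n$. There is also a uniform $\theta'$ with $\Psi(\theta'\mathbb B)\subset B(c,\theta\rho)$.

For each tuple, (C) gives a feedback that maps $\frac12\bar{\mathbb B}$ into $\theta'\mathbb B$ at some time. It also keeps in $\theta'\mathbb B$ all solutions that start, at any time, in some small closed ball around $0$. These solutions stay in a compact subset of $\mathbb B$. So we may cut the feedback off outside a neighborhood of that subset and slow it down until $|k|\le1$. The same feedback works for nearby tuples. A finite subcover, with further slowing to equalize the durations, gives uniform constants. Transport by $\Psi$ and scale time by $\rho$ to obtain (S).

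\emph{A slowly moving target.} Let $N$ be as in (N1), and put $\rho_i=(8C)^i\rho$ and $\zeta_{N+1}=\rho$. For $i=N,\dots,1$ choose $\theta_i$ and define $\zeta_i$ by
\[
\theta_i\rho_i\le\tfrac18\min_{j>i}\zeta_j,\qquad \zeta_i=\tfrac12\beta_{\theta_i}\rho_i .
\]
Put $\ell=\frac1{16}\min_j\zeta_j$. All these lengths are fixed multiples of $\rho$.

Take a maximal $\ell$-separated subset of $K$. By (N1), it can be coloured with $N$ colours so that points of equal colour are more than $8\ell$ apart. For each point $c$, let $\chi_c$ be a smooth cutoff that equals $1$ on $\bar B(c,2\ell)$ and is supported in $B(c,3\ell)$. Let $\psi_i(x,x_d)$ be a smooth cutoff that equals $1$ for $\zeta_i\le d\le2C\rho_i$ and vanishes for $d\le\zeta_i/2$ and for $d\geq3C\rho_i$.

Use $N$ consecutive time slots. The $i$-th has length $2T_{\theta_i}\rho_i/s$, and in it we apply
\[
w=\psi_i(x,x_d)\sum_{c\text{ of colour }i}\chi_c(x_d)\Big(\tfrac s2\,k_c\big(\tfrac s2t,x\big)-u_d\Big).
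\]
Here $t$ is counted from the start of the slot, and $k_c$ satisfies (S) for $(c,\rho_i,\theta_i)$. The total duration $\tau_\rho$ is a fixed multiple of $\rho$. So there is a $\sigma\le s/2$, independent of $\rho$, with $2\sigma\tau_\rho\le\ell$. Then $|w|\le s$ on $O$. Moreover, $x_d$ moves by at most $\ell$, and periods of zero correction change $\Delta$ by at most $\ell$.

Let $\Delta(0)\le\rho$. There is a point $c$, say of colour $i$, such that $x_d$ stays in $\bar B(c,2\ell)$. Before slot $i$, the correction vanishes for $\Delta\geq3C\rho_{i-1}$. Hence $\Delta\le3C\rho_{i-1}+\ell\le\rho_i/2$ at the start of that slot.

Let $t'$ be the last instant of slot $i$ with $\Delta\le\zeta_i$, or the start of the slot if there is none. In the first case $x(t')\in\bar B(c,\beta_{\theta_i}\rho_i)$, and in the second $x(t')\in\bar B(c,\rho_i)$. After $t'$, the input is $u=\frac s2k_c$ as long as $\Delta\le2C\rho_i$. By (S), this bound is never reached, and $\Delta\le\theta_i\rho_i+2\ell$ at the end of the slot.

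Since $\theta_i\rho_i+3\ell<\frac12\min_{j>i}\zeta_j$, no later slot acts, and $\Delta(\tau_\rho)<\rho/2$. Throughout, $\Delta\le4C\rho_N$. So Part A applies.

\subsection{Jets of Full Rank}
Put $\kappa=r+1$, and let $O$ be a small relatively compact neighborhood of a jet with $\E_\kappa=T\M$. Choose coordinates $x=(x',x'')\in\R^m\times\R^{n-m}$ and a frame of $\D$ in which the system reads $\dot x'=u$, $\dot x''=\Gamma_a(x)u^a$. This changes $L$. It changes $w$ only by a bounded invertible factor and a term $O(|x-x_d|)$. The corrections below are extended outside the chart by a cutoff.

Set
\[
p=x'-x_d',\qquad q=x''-x_d''-\Gamma_a(x_d)p^a,\qquad \varrho=|p|+|q| .
\]
For $|w|\le1$, Taylor expansion gives $\dot p=w$ and
\begin{equation}\label{eq:q}
\dot q=Aq+Bp+\Lambda_{bc}p^bw^c+O(|p|^2+|q|^2+|q||w|).
\end{equation}
Here $\Lambda_{bc}=\mathrm L_{g_b}\Gamma_c$, $A=u_d^c\,\partial_{x''}\Gamma_c$ and $Bp=(\Lambda_{bc}-\Lambda_{cb})p^bu_d^c$, all evaluated at $x_d$.

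Let $\Omega=\Omega_0$ have the columns $\Lambda_{bc}-\Lambda_{cb}$, $b<c$. These are the $x''$-components of $[g_b,g_c]$. Let $\Omega_{i+1}=\dot\Omega_i-A\Omega_i$, which corresponds to applying $\A$. Then $\Omega_0,\dots,\Omega_\kappa$ are smooth functions of $\pi$ and together have full row rank on $\bar O$. The matrix $\Omega_{\kappa+1}$ is essentially bounded, uniformly over the references.

\emph{A gain that needs no preview.} We combine the rank condition of Silverman and Meadows \cite{SM} with an exponentially weighted Gramian as in \cite{Kom}, truncated to the known jet. For $\gamma\geq1$ put
\[
S(\sigma)=\sum_{i=0}^{\kappa}\Omega_i\frac{\sigma^i}{i!},\qquad
W(\pi)=\int_0^\infty e^{-\gamma\sigma}SS^T\,d\sigma .
\]
Norms on polynomials of degree at most $\kappa$ are equivalent, so $c_0\gamma^{-2\kappa-1}I\preceq W\preceq c_1I$ with $c_0>0$. From $\dot S-AS=\partial_\sigma S+\Omega_{\kappa+1}\sigma^\kappa/\kappa!$ and an integration by parts,
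\[
\dot W-AW-WA^T=\gamma W-\Omega\Omega^T+E .
\]
By the Cauchy--Schwarz inequality and the lower bound on $W$,
\[
|\xi^TE\xi|\le c_2\gamma^{-\kappa-1/2}|\xi|\,(\xi^TW\xi)^{1/2}\le c_3\,\xi^TW\xi .
\]
Put $\nu(Z,\pi)=-\frac12\Omega^TW^{-1}Z$. Along $\dot Z=AZ+\Omega\nu$, the function $V=Z^TW^{-1}Z$ then satisfies $\dot V\le-(\gamma-c_3)V$. For large $\gamma$, the transition matrix of this linear equation obeys
\begin{equation}\label{eq:Phi}
\|\Phi(t,t')\|\le c_4\gamma^{\kappa+1/2}e^{-\gamma(t-t')/4},\qquad t\geq t' .
\end{equation}

\emph{Generating the brackets.} We realize $\nu$ by oscillations of the type used in \cite{SL}. Put
\[
\rho=\varepsilon^6,\quad \gamma=(\log\varepsilon)^4,\quad h=\gamma^{-1/2},\quad
Z=q/\varepsilon^6,\quad \theta=t/\varepsilon^4 .
\]
We write $O^*(\cdot)$ for a bound that holds up to a fixed power of $\gamma$, uniformly over the references. Let $\chi(Z)=\chi_0(\gamma^{3\kappa+2}Z)$, where the smooth cutoff $\chi_0$ vanishes near $0$ and equals $1$ outside the unit ball. With distinct positive integers $n_{bc}$ and the standard basis $e_b$ of $\R^m$, define
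\[
\phi(\theta,Z,\pi)=\chi\sum_{b<c}\Big(e_b\cos n_{bc}\theta+\frac{2\nu^{bc}}{n_{bc}}\,e_c\sin n_{bc}\theta\Big).
\]
The $\theta$-mean of $\phi$ is zero, and that of $\Lambda_{bc}\phi^b\partial_\theta\phi^c$ is $\chi^2\Omega\nu$. On $[0,h]$ apply
\[
w=\varepsilon\,\partial_\theta\phi-\varepsilon^{-4}\tilde p,\qquad \tilde p=p-\varepsilon^5\phi .
\]
This correction vanishes for $x=x_d$.

Let $\varrho\le\rho$ at time $0$. Consider the maximal initial subinterval of $[0,h]$ on which $|Z|\le\gamma^{\kappa+1}$ and $|\tilde p|\le\varepsilon^{9/2}$. There, $\phi$ and the derivatives of $\phi$ used below are $O^*(1)$. Moreover $w=O(\varepsilon^{1/2})$, and $\dot Z=O^*(\varepsilon^{-3/2})$ by \eqref{eq:q}. Since $\dot\pi$ is bounded, the identity
\[
\dot{\tilde p}=-\varepsilon^{-4}\tilde p-\varepsilon^5\big(\partial_Z\phi\,\dot Z+\partial_\pi\phi\,\dot\pi\big)
\]
gives $\tilde p=O^*(\varepsilon^5e^{-t/\varepsilon^4}+\varepsilon^{15/2})$. This improves the bounds to $p=O^*(\varepsilon^5)$, $w=O^*(\varepsilon)$ and $\dot Z=O^*(\varepsilon^{-1})$. Equation \eqref{eq:q} becomes
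\[
\dot Z=AZ+\chi^2\Omega\nu+F(\theta,Z,\pi)+O^*(\varepsilon+\varepsilon^{-6}|\tilde p|),
\]
where $F=\varepsilon^{-1}B\phi+\Lambda_{bc}\phi^b\partial_\theta\phi^c-\chi^2\Omega\nu$ has zero mean in $\theta$. The integral of the last term is $O^*(\varepsilon)$.

Let $F_1$ be the primitive of $F$ in $\theta$ with zero mean. Both $F_1$ and its first derivatives are $O^*(\varepsilon^{-1})$. Hence $\tilde Z=Z-\varepsilon^4F_1$ differs from $Z$ by $O^*(\varepsilon^3)$ and satisfies
\[
\dot{\tilde Z}=A\tilde Z+\Omega\nu(\tilde Z,\pi)+(\chi^2-1)\Omega\nu(Z,\pi)+f,
\]
with $\int|f|\,dt=O^*(\varepsilon)$. The third term is $O(\gamma^{-\kappa-1})$, because it vanishes for $|Z|\geq\gamma^{-3\kappa-2}$. Variation of constants with \eqref{eq:Phi} gives
\[
|Z(t)|\le c_5\big(\gamma^{\kappa+1/2}e^{-\gamma t/4}+\gamma^{-1/2}\big)+O^*(\varepsilon).
\]
For small $\varepsilon$, both assumed bounds are thus strict, so they hold on all of $[0,h]$. In addition, $Z(h)\to0$ as $\varepsilon\to0$.

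Finally apply $w=-\varepsilon^{-4}p$ for a time $\varepsilon^3$. During this phase $w=O^*(\varepsilon)$, $\int|p|\,dt=O^*(\varepsilon^9)$ and $\dot q=O(|p|+|q|)$. At its end, both $p$ and $q$ are $o(\varepsilon^6)$. The total duration is $\tau_\rho=O((\log\rho)^{-2})$, which is summable over $\rho=2^{-i}$. So Part A applies.

\subsection{Pliable Velocities}
Consider \eqref{eq:err} with $u_d\equiv v$ pliable. Call a correction $w(t,e)$ on a compact time interval \emph{admissible} if it is smooth apart from finitely many jumps in $t$, satisfies $|w|\le s$, and vanishes at $e=0$. We prove the following claim.
\begin{itemize}
\item[(H)] Some admissible correction maps $\bar B(0,1)$ into $B(0,\frac12)$.
\end{itemize}
By continuous dependence, the same correction then works whenever $u_d(t)$ stays in a small neighborhood $O$ of $v$. Its dilates provide the steps required in Part A, with $\varrho=d$ and with $\tau_\rho$ and $R_\rho$ proportional to $\rho$.

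We use induction on $\dim G$. The idea of first compressing onto a segment goes back to \cite{Coron95}. If $G$ is abelian, then $\dot e=w$ and (H) is clear. Otherwise, let $Z$ be a line in the last layer. It is central, $G/Z$ is a Carnot group with the same first layer, and $v$ is pliable in $G/Z$. Let $z$ be a linear function on $G$ that restricts to a coordinate on $Z$, and put $Z_b=Z\cap\{|z|\le b\}$.

For compact sets, write $A\leadsto A'$ if $A$ can be mapped into every neighborhood of $A'$ by admissible corrections. This relation is invariant under dilations. It is transitive, because flows are continuous.

By (H) for $G/Z$, dilation and iteration, a compact subset of $G/Z$ can be mapped arbitrarily close to $0$ within a time that does not depend on the accuracy. Lift these corrections to $G$. They fix $Z$ pointwise. Since inputs and times are bounded, they keep a compact set $A$ within a fixed compact set. Hence there is a number $a(A)$ with
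\begin{equation}\label{eq:compress}
A\cup Z_b\leadsto Z_{\max\{a(A),\,b\}}\qquad\text{for all }b\geq0 .
\end{equation}

By pliability, there are $c>0$ and open-loop corrections $w_\pm$ on $[0,1]$, bounded by $s$, that steer $e=0$ to the points of $Z$ with $z=\pm c$. Approximate them in $L^1$ by smooth corrections with the same bound. Let $C_1$ bound $|z|$ along all solutions on $[0,1]$ with $e(0)=0$ and $|w|\le s$. Let $\chi$ be a smooth cutoff that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Then
\[
w=\chi(z(e))\,w_-(t)+\chi(-z(e))\,w_+(t)
\]
is admissible.

Translations by $Z$ commute with the open-loop flow. So the points of $Z$ with $|z|\geq C_1+2$ move towards $0$ by $c$, up to an arbitrarily small error. The remaining points of $Z$ end in a fixed compact set $A_0$. Thus $Z_b\leadsto A_0\cup Z_{b-c}$ for $b\geq c$.

Put $a_0=\max\{a(A_0),c\}$. Together with \eqref{eq:compress}, we get $Z_b\leadsto Z_{\max\{a_0,b-c\}}$ for $b\geq c$. Finitely many repetitions give $Z_b\leadsto Z_{a_0}$ for every $b$. By dilation, $Z_b\leadsto Z_{b'}$ for all $b,b'>0$. One more use of \eqref{eq:compress} gives $\bar B(0,1)\leadsto Z_{b'}$, and $Z_{b'}\subset B(0,\frac12)$ for small $b'$. This proves (H) and completes the proof of Lemma~\ref{lem:local}.

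\end{document}
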